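# A Signal-to-Noise Separation Law for Data-Driven Robust Invariance: From State Feedback and Observers to Output Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much cleaner offline data must be for output feedback than for state feedback and observer design taken separately. The plant is linear, with all four system matrices unknown. The data are full-rank input-state-output samples whose noise obeys a joint energy bound. Let $s_c$ and $s_o$ be the signal-to-noise ratios (SNRs) needed for ellipsoidal robust positively invariant (RPI) sets of the state-feedback loop and of the estimation error. We prove that any SNR above $s_c+s_o+s_cs_o$ yields an implementable linear output-feedback controller with an RPI ellipsoid of dimension-free size. Two indices of the experiment refine this bound. The product drops to order $\sqrt{s_c}\,s_o$ when the recorded states do not grow. If the recorded inputs are also uncorrelated with the states, a constant multiple of $\max\{s_c,s_o\}$ suffices. On an explicit family of data, the product bound is asymptotically exact against all deterministic, strictly causal controllers and all bounded invariant sets, and the square-root bound has the correct order. For suitable data just beyond the threshold, every such controller, adaptive or not, suffers a transient exponential in the state dimension on some fixed consistent plant.

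## I. Introduction

RPI sets turn noise bounds into guarantees on trajectories, and they supply the tubes used in robust predictive control. With a known model, output feedback is handled by separation: one bounds the estimation error and then treats it as a disturbance of the state-feedback loop [2].

For unknown plants, the state-feedback step is well understood. Noisy data give exact tests for quadratic stabilization [3], [4] and computable RPI sets [5], [6]. Ning [1] carries both steps over to the setting in which states are recorded offline and only outputs are measured online. Under an SNR assumption of the type used in [7], separate semidefinite programs give a feedback gain, an observer gain and two invariant ellipsoids.

The observer in [1], however, propagates its estimate with the true system matrices, which are unknown. In an observer that can be run, model error feeds the state back into the estimation error, and the cascade behind separation is lost. It is therefore unclear what the two separate designs guarantee.

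Existing results do not settle this. Separation holds for noise-free data [8, Theorem 34], and Liu et al. [9] obtain a stabilizing observer-based controller when the offline noise is sufficiently small. The closest work is that of Kristović, Jokić and Lazar [10]. For a known output matrix, they give necessary and sufficient inequalities for full-order linear controllers with a common quadratic storage function. Such a test decides each instance by a joint synthesis. It does not relate the answer to the two separate designs, and it does not cover nonlinear controllers, which can outperform linear ones under time-varying uncertainty [11]. In $H_\infty$ theory, the two designs are linked by a coupling condition [12], [13], which their individual performance levels do not control in general.

We show that they do control it when the uncertainty comes from data. The contributions are as follows.

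- **A separation law.** Under Assumptions 1 and 2, output feedback needs an SNR of at most
$$s^\star=s_c+s_o+\varphi(s_c,\theta_c)\,\varphi(s_o,\theta_o),\qquad \varphi(s,\theta)=\min\{s,\ \theta s+2\sqrt s\},\tag{1}$$
where $\theta_c,\theta_o\in[0,1)$ are read from the data. The controller and its RPI set are obtained in closed form from the two separate certificates (Theorem 1).
- **A converse.** On an explicit family, no deterministic, strictly causal controller improves the last term of (1) by more than a factor of nine. Along subfamilies, (1) is asymptotically exact (Theorem 2).
- **A limit on adaptation.** For suitable data, the best worst-case peak over time-invariant plants changes from dimension-free to exponential in the dimension near $s^\star$ (Theorem 3).

*Notation:* $|a|$ is the Euclidean norm, $\|a\|_P^2=a^TPa$, and $M^\dagger$ is the pseudoinverse. A successor state is written $x^+$. Ellipsoids are bounded, centered at the origin, and have nonempty interior.

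## II. Preliminaries and Problem Formulation

### A. System Description

Consider
$$x^+=Ax+Bu+w,\qquad y=Cx+Du+v,\tag{2}$$
where $x\in\mathbb R^n$ and the noises lie in ellipsoids $\mathcal W$ and $\mathcal V$. The offline matrices $X_0,U_0,X_1,Y_0$ contain states, inputs, successor states and outputs from one or several trajectories. Write
$$M=\begin{bmatrix}A&B\\C&D\end{bmatrix},\qquad Z=\begin{bmatrix}X_0\\U_0\end{bmatrix},\qquad Z_+=\begin{bmatrix}X_1\\Y_0\end{bmatrix}.$$

**Assumption 1.** $Z$ has full row rank.

**Assumption 2.** A matrix $\mathcal H=\operatorname{diag}(H,H_v)\succ0$ with $H\succeq X_1X_1^T$ is given. At noise level $\gamma>0$, the plant is known only to lie in
$$\mathcal C(\gamma)=\{M:(Z_+-MZ)(Z_+-MZ)^T\preceq\gamma\mathcal H\}.$$

We call $1/\gamma$ the SNR. Every positive definite block-diagonal energy bound takes this form after scaling.

**Remark 1.** Taking $H=X_1X_1^T$ and $H_v$ proportional to $Y_0Y_0^T$ gives the joint bound of [1, Lemma 3]. That paper has $D=0$, but its data representation of $C$ holds for every $D$, so its observer certificates cover all of $\mathcal C(\gamma)$. The destabilizing plants in our converse results all have $D=0$.

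### B. Problem Formulation

In each problem, one design and one set must work for all $M\in\mathcal C(\gamma)$, $w\in\mathcal W$ and $v\in\mathcal V$.

**Problem 1.** Find a gain $K_c$ and an RPI ellipsoid for $x^+=(A+BK_c)x+w$.

**Problem 2.** Find a gain $L$ and an RPI ellipsoid for $e^+=(A-LC)e+w-Lv$.

**Problem 3.** Find a controller
$$\hat x^+=A_c\hat x+L_cy,\qquad u=K\hat x,\tag{3}$$
and an RPI ellipsoid for $(x,\hat x)\in\mathbb R^{2n}$.

**Problem 4.** Find any set $\Xi$, any controller $\chi^+=f(\chi,y)$, $u=g(\chi)$ on $\Xi$, and a nonempty RPI subset of $\mathbb R^n\times\Xi$ whose projection on $\mathbb R^n$ is bounded.

Problem 4 allows nonlinear, time-varying and adaptive controllers with unlimited memory. Let $s_c$, $s_o$, $s_{\rm lin}$ and $s_{\rm any}$ be the infima of $1/\gamma$ over the levels at which Problems 1–4, respectively, are solvable. A problem is regarded as solvable when $\mathcal C(\gamma)$ is empty. Solvability persists when $\gamma$ decreases, and $s_{\rm any}\le s_{\rm lin}$.

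**Definition 1.** The indices $\theta_c\le\theta_o$ are the smallest numbers in $[0,1)$ such that
$$X_0X_0^T\succeq(1-\theta_c)H,\qquad X_0(I-U_0^\dagger U_0)X_0^T\succeq(1-\theta_o)H.$$

### C. Mathematical Preliminaries

Let $\hat M=Z_+Z^\dagger$ be the least-squares model. Denote its blocks by $\hat A,\hat B,\hat C,\hat D$, and put $\Theta=[\hat A\ \ \hat B]$. For $z=(x,u)$, define
$$q(z)=|Z^\dagger z|,\qquad \Gamma=[X_0(I-U_0^\dagger U_0)X_0^T]^{-1}.$$
Block inversion of $ZZ^T$, Definition 1 and the identity $\Theta z=X_1Z^\dagger z$ give, respectively,
$$q(e,0)=\|e\|_\Gamma,\qquad H^{-1}\succeq(1-\theta_o)\Gamma,\qquad \|\Theta z\|_{H^{-1}}\le q(z).\tag{4}$$
The last inequality says that the nominal dynamics are a contraction between the two norms that measure the uncertainty. A general robust control problem has no such property.

Set $N_\gamma=\gamma\mathcal H-(Z_+-\hat MZ)(Z_+-\hat MZ)^T$, and let $N_\gamma^w$ be its upper-left $n\times n$ block. Orthogonality of the residual to $Z$ gives the matrix ellipsoid used in [4]:
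$$\mathcal C(\gamma)=\{\hat M+\Delta:\Delta ZZ^T\Delta^T\preceq N_\gamma\}.$$
If $N_\gamma\succ0$, the vectors $d=(d_w,d_v)=\Delta z$ fill exactly the set $\|d\|_{N_\gamma^{-1}}\le q(z)$. If $\mathcal C(\gamma)\ne\emptyset$ and $\gamma'>\gamma$, then
$$(\gamma'-\gamma)\mathcal H\preceq N_{\gamma'}\preceq\gamma'\mathcal H,\qquad N_\gamma\preceq(\gamma/\gamma')N_{\gamma'}.\tag{5}$$

We use two standard results.

**Lemma 1 (S-lemma [14]).** Let $f_0,f_1$ be real quadratic forms, with $f_1$ positive somewhere. If $f_1\ge0$ implies $f_0\ge0$, then $f_0\ge\tau f_1$ for some $\tau\ge0$.

**Lemma 2 (Bounded real lemma [13]).** If $A_0$ is Schur stable and $\gamma\sup_{|\lambda|=1}\|F(\lambda I-A_0)^{-1}E\|^2<1$, then some $P\succ0$ satisfies
$$\|A_0x+Ep\|_P^2+|Fx|^2<\|x\|_P^2+|p|^2/\gamma\quad\text{for all }(x,p)\neq0.$$

## III. Output-Feedback Synthesis

Suppose that $s_c$ and $s_o$ are finite. Fix $\gamma<\bar\gamma$ with $\mathcal C(\gamma)\ne\emptyset$ and $\bar\gamma s^\star<1$, and write $N=N_{\bar\gamma}\succ0$.

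By continuity of $\varphi$, there are levels $\gamma_c,\gamma_o$ at which Problems 1 and 2 are solvable and
$$\bar\gamma\Big(\frac1{\gamma_c}+\frac1{\gamma_o}+\frac{\kappa_c\kappa_o}{\gamma_c\gamma_o}\Big)<1,\qquad \kappa_i=\min\{1,\theta_i+2\sqrt{\gamma_i}\}.$$
It follows that
$$\omega_i:=\frac{\gamma_i-\bar\gamma}{\kappa_i}>0,\qquad \omega_c\omega_o>\bar\gamma.\tag{6}$$

When $\kappa_i<1$, we will mix the designed certificate with one supplied by the experiment itself. The weights are
$$\delta=\sqrt{\gamma_i},\qquad t=\frac{\omega_i}{1+\delta},\qquad \alpha=1-\frac{\omega_i}{\delta}\in(\tfrac12,1).$$
They satisfy
$$\alpha+t(1+\delta^{-1})=1,\qquad \alpha\gamma_i-t(\theta_i+\delta)\ge\gamma_i-\omega_i(\theta_i+2\delta)=\bar\gamma.\tag{7}$$

### A. State-Feedback Certificate

**Proposition 1.** There exist $K$, $X\succ0$ and $S\succ0$ such that, for all $z=(x,u)$ and $d$,
$$\|\Theta z+d_w\|_X^2+q(z)^2\le\|x\|_X^2+\|u-Kx\|_S^2+\|d\|_{N^{-1}}^2,\tag{8}$$
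and
$$X+K^TSK\preceq(1+\omega_c^{-1})\Gamma.\tag{9}$$

*Proof.* The norm defined by the ellipsoid of Problem 1 is not increased by $A+BK_c$ for any model in $\mathcal C(\gamma_c)$. Apply Lemma 1. The multiplier is positive, as $x=0$ and $d_w\neq0$ show. After division by it, some $W_c\succ0$ satisfies
$$\|\Theta z+d_w\|_{W_c^{-1}}^2+q(z)^2\le\|x\|_{W_c^{-1}}^2+\|d_w\|^2_{(N^w_{\gamma_c})^{-1}}\tag{10}$$
for all $d_w$ and all $z=(x,K_cx)$.

Following the parametrization in [7], call a tuple $(G,W,\Omega,\beta)$ *admissible* if $X_0G=W$ and
$$2\xi^T\Theta ZG\eta+2r^TG\eta\le\eta^TW\eta+\xi^T\Omega\xi+\beta|r|^2\quad\text{for all }\xi,\eta,r.\tag{11}$$
Admissible tuples form a convex cone. Two of its members are
$$\big(Z^\dagger[I\ \ K_c^T]^TW_c,\ W_c,\ W_c-N_{\gamma_c}^w,\ 1\big),\qquad \big(X_0^T,\ X_0X_0^T,\ (1+\delta)H,\ 1+\delta^{-1}\big).$$
For the first, put $x=W_c\eta$ and $d_w=N_{\gamma_c}^w\xi$ in (10). Then use $\|a\|_{W_c^{-1}}^2\ge2\xi^Ta-\|\xi\|_{W_c}^2$ and $|G\eta|^2\ge2r^TG\eta-|r|^2$. In particular, $W_c\succeq N_{\gamma_c}^w$. For the second, apply Young's inequality to both terms on the left of (11), and use $\Theta ZZ^T\Theta^T\preceq H$.

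We claim that there is an admissible tuple with
$$\beta=1,\qquad \Omega\succeq\omega_cH,\qquad W\succeq\Omega+N^w.\tag{12}$$
If $\kappa_c=1$, take the first tuple and enlarge $\Omega$ to $W_c-N^w$. Otherwise, take $\alpha$ times the first plus $t$ times the second. Then $\beta=1$ and $\Omega\succeq t(1+\delta)H=\omega_cH$. Since $\alpha N^w_{\gamma_c}\succeq N^w+(\alpha\gamma_c-\bar\gamma)H$, (7) also gives
$$W-\Omega\succeq\alpha N_{\gamma_c}^w-t(\theta_c+\delta)H\succeq N^w.$$
This proves (12).

Define $X,K,S$ by completing the square in the positive definite form
$$Q(z):=q(z)^2+\|\Theta z\|_{\Omega^{-1}}^2=\|x\|_X^2+\|u-Kx\|_S^2.$$
The vector $ZG\eta$ has state component $W\eta$, and $q(ZG\eta)\le|G\eta|$. Maximizing over $\xi$ and $r$ in (11) therefore gives $Q(ZG\eta)\le\|\eta\|_W^2$. Hence $X\preceq W^{-1}$. By (12) and the Cauchy–Schwarz inequality,
$$\|\Theta z+d_w\|_X^2\le\|\Theta z\|_{\Omega^{-1}}^2+\|d_w\|_{(N^w)^{-1}}^2\le\|\Theta z\|_{\Omega^{-1}}^2+\|d\|_{N^{-1}}^2.$$
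Adding $q(z)^2$ proves (8). Finally, (4) and (12) give $Q\le(1+\omega_c^{-1})q^2$, which is (9) at $u=0$. ∎

### B. Observer Certificate

**Proposition 2.** There exists $P\succ0$ such that
$$\|\hat Ae+d_w\|_P^2+\|e\|_\Gamma^2\le\|e\|_P^2+\|d\|_{N^{-1}}^2\quad\text{whenever }\hat Ce+d_v=0,\tag{13}$$
and
$$(1+\omega_o/\bar\gamma)\Gamma\preceq P\preceq(\bar\gamma-\gamma)^{-1}H^{-1}.\tag{14}$$

*Proof.* Applying Lemma 1 to Problem 2 gives, as before, a matrix $P_o\succ0$ with
$$\|\hat Ae+d_w-L(\hat Ce+d_v)\|_{P_o}^2+\|e\|_\Gamma^2\le\|e\|_{P_o}^2+\|d\|_{N_{\gamma_o}^{-1}}^2\tag{15}$$
for all $e,d$. In particular, $P_o\succeq\Gamma$. Let $\hat Ce+d_v=0$ and put $e^+=\hat Ae+d_w$. By (5),
$$\gamma_o\|e^+\|_{P_o}^2+\gamma_o\|e\|_\Gamma^2\le\gamma_o\|e\|_{P_o}^2+\bar\gamma\|d\|_{N^{-1}}^2.\tag{16}$$
If $\kappa_o=1$, then $P=\gamma_oP_o/\bar\gamma$ satisfies (13) and the lower bound in (14).

Otherwise, (4) and (5) give $\|e^+\|_{H^{-1}}\le\|e\|_\Gamma+\sqrt{\bar\gamma}\|d\|_{N^{-1}}$. Young's inequality and $H^{-1}\succeq(1-\theta_o)\Gamma$ then yield
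$$\|e^+\|_{H^{-1}}^2-(\theta_o+\delta)\|e\|_\Gamma^2\le\|e\|_{H^{-1}}^2+(1+\delta^{-1})\bar\gamma\|d\|_{N^{-1}}^2.\tag{17}$$
Set $\bar\gamma P=\alpha\gamma_oP_o+tH^{-1}$. Adding $\alpha$ times (16) to $t$ times (17) proves (13), by (7). Moreover,
$$\bar\gamma P\succeq[\alpha\gamma_o+t(1-\theta_o)]\Gamma\succeq(\bar\gamma+\omega_o)\Gamma.$$

In both cases, the upper bound in (14) follows from (5) and from (13) with $e=0$ and $d_v=0$. ∎

### C. Computation of the Controller and the RPI Set

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $s_c,s_o$ be finite. Then
$$\max\{s_c,s_o\}\le s_{\rm lin}\le s^\star.$$
If $\mathcal C(\gamma)\neq\emptyset$, $\gamma<\bar\gamma$ and $\bar\gamma s^\star<1$, then Problem 3 has a solution on whose RPI ellipsoid
$$q(x,u)\le\frac{4\nu\bar\gamma\sqrt{1+\bar\gamma}}{(\bar\gamma-\gamma)^2},\qquad \nu=\max_{w\in\mathcal W,\,v\in\mathcal V}\|(w,v)\|_{\mathcal H^{-1}}.\tag{18}$$

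*Proof.* **Lower bound.** Let $\mathcal S$ solve Problem 3. Let $\mathcal S_x$ be its projection on $x$, and let $\mathcal S_e=\{e:(e,0)\in\mathcal S\}$. Completing squares gives matrices $J_1,J_2$ such that $(x,J_1x)\in\mathcal S$ for $x\in\mathcal S_x$, and $x-J_2\hat x\in\mathcal S_e$ for $(x,\hat x)\in\mathcal S$. One step from $(x,J_1x)$ shows that $KJ_1$ solves Problem 1. One step from $(e,0)$ shows that $J_2L_c$ solves Problem 2.

**Coupling.** By (6), (9) and (14),
$$R:=P-X\succ K^TSK.$$
As in $H_\infty$ synthesis [12], [13], take $V=\|x\|_X^2+\|x-\hat x\|_R^2$. Regard
$$u=K\hat x,\qquad x^+=\Theta z+d_w,\qquad y=\hat Cx+\hat Du+d_v$$
as linear functions of $\xi=(x,\hat x,d)$. Abbreviate $q=q(z)$ and $\|d\|=\|d\|_{N^{-1}}$, and put
$$\zeta=1-\gamma/\bar\gamma,\qquad c=\zeta/4,\qquad \varepsilon=c\zeta\bar\gamma/(1+\bar\gamma).$$
By (4), (5) and (14),
$$\varepsilon\|x^+\|_P^2\le\frac{\varepsilon}{\zeta\bar\gamma}\big(q+\sqrt{\bar\gamma}\|d\|\big)^2\le c(q^2+\|d\|^2).\tag{19}$$
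Define a symmetric matrix $\Pi$ by
$$\xi^T\Pi\xi=V+(1+c)\|d\|^2-(1-c)q^2-(1+\varepsilon)\|x^+\|_X^2.$$
By (8), this form is at least
$$\|x-\hat x\|^2_{R-K^TSK}+\big[c(q^2+\|d\|^2)-\varepsilon\|x^+\|_X^2\big].$$
By (19) and $X\prec P$, the bracket is nonnegative and vanishes only if $z=0$ and $d=0$. Thus $\Pi\succ0$.

**The controller.** Write $(\hat x,y)=E\xi$ and $x^+=F\xi$. The matrix $E$ has full row rank. Set
$$[A_c\ \ L_c]=F\Pi^{-1}E^T(E\Pi^{-1}E^T)^{-1}.\tag{20}$$
This is the optimal-recovery estimate [15] of $x^+$ from $(\hat x,y)$. It gives $x^+-\hat x^+=F\xi_0$, where $\xi_0$ is the $\Pi$-orthogonal projection of $\xi$ on $\ker E$.

On $\ker E$ we have $u=0$, $V=\|x\|_P^2$, $q=\|x\|_\Gamma$ and $\hat Cx+d_v=0$. Hence (13) and (19), applied to $\xi_0$, give
$$(1+\varepsilon)\|F\xi_0\|_R^2\le\xi_0^T\Pi\xi_0\le\xi^T\Pi\xi.$$
By the definition of $\Pi$, this means
$$(1+\varepsilon)V^+\le V+(1+c)\|d\|^2-(1-c)q^2.\tag{21}$$

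**Invariance.** For a plant in $\mathcal C(\gamma)$ we have $d=\Delta z+(w,v)$. By (5), $\|d\|\le\sqrt{1-\zeta}\,q+\nu/\sqrt{\zeta\bar\gamma}$. Young's inequality with parameter $\zeta/2$ gives
$$\|d\|^2\le(1-\zeta/2)q^2+3\nu^2/(\zeta^2\bar\gamma).$$
Since $(1+c)(1-\zeta/2)\le1-c$ and $3(1+c)\le4$, inequality (21) yields
$$(1+\varepsilon)V^+\le V+4\nu^2/(\zeta^2\bar\gamma).$$
The ellipsoid $\{V\le4\nu^2/(\varepsilon\zeta^2\bar\gamma)\}$ is therefore RPI. Inequality (8) with $d=0$ gives $q^2\le V$, which proves (18). Every $\gamma$ with $\gamma s^\star<1$ admits a suitable $\bar\gamma$, so $s_{\rm lin}\le s^\star$. ∎

Bounding $\varphi$ in (1) gives three regimes.

**Corollary 1.** Under the assumptions of Theorem 1:

1. For all data, $1+s_{\rm lin}\le(1+s_c)(1+s_o)$.
2. If $\theta_c\sqrt{s_c}\le1$, then $s_{\rm lin}\le s_c+s_o+3\sqrt{s_c}\,s_o$.
3. If also $\theta_o\sqrt{s_o}\le1$, then $s_{\rm lin}\le11\max\{s_c,s_o\}$.

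**Remark 2.** Part 1 says, roughly, that the two requirements add in decibels. The other parts describe when less is needed. Take $H=X_1X_1^T$.

- For one trajectory ending at $x_T$, we have $X_0X_0^T\succeq H-x_Tx_T^T$, so $\theta_c\le\|x_T\|^2_{H^{-1}}$. Thus $\theta_c$ is small unless the last sample carries much of the energy in some direction.
- If $X_0U_0^T=0$, then $\theta_o=\theta_c$.
- By (4), $\theta_o\ge1-\rho^{-2}$ when $\hat A$ has spectral radius $\rho>1$. Instability therefore keeps $\theta_o$ away from zero, although recording under state feedback can still make $\theta_c$ small.

## IV. Sharpness of the Separation Law

From now on, subscripts on signals denote components and time appears in parentheses.

### A. Characterization of the Thresholds for a Chain

Let $a>1$, $1\le b\le a$, $\ell\ge2$, $m\ge1$ and $n=\ell+m$. Consider the controllable and observable plant
$$\begin{aligned}
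x_1^+&=u_0,& x_{i+1}^+&=ax_i+u_i\quad(1\le i<\ell),\\
x_{\ell+1}^+&=b(ax_\ell+u_\ell),\qquad& x_{i+1}^+&=bx_i\quad(\ell<i<n),
\end{aligned}\tag{22}$$
with $y=(x_\ell,\dots,x_n)$. A disturbance first travels through a part where it can be cancelled but is not seen in time. It then travels through a part where it is seen but cannot be cancelled.

Put $\theta=1-a^{-2}$, and define input coordinates $r$ by
$$r_0=u_0,\qquad ax_i+u_i=x_i/a+\sqrt\theta\,r_i\quad(1\le i\le\ell).$$
Take noise-free samples for which the vectors $(x,r)$ have outer products summing to $I$, for example the unit vectors. With $H=X_1X_1^T$ and $H_v=Y_0Y_0^T$,
$$q^2=|x|^2+|r|^2,\quad H=\operatorname{diag}(I_\ell,b^2I_m),\quad H_v=I,\quad \Gamma=\operatorname{diag}(a^2I_\ell,I_m).$$
Hence $\theta_c=1-b^{-2}$ and $\theta_o=1-a^{-2}$. Every pair $0\le\theta_c\le\theta_o<1$ with $\theta_o>0$ occurs.

When $b=1$, one trajectory supplies such data. Write the dynamics as $x^+=A_0x+B_0r$, where $A_0$ is nilpotent and $A_0A_0^T+B_0B_0^T=I$. Starting from rest, apply a unit pulse in each component of $r$, letting the state return to zero each time. The state Gramian is then $\sum_kA_0^kB_0B_0^T(A_0^k)^T=I$, and the cross terms vanish.

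Let $T_j(a)$ be the $j\times j$ lower-triangular matrix with entries $a^{i-k+1}$ for $i\ge k$. Put
$$\tau_j(a)=\|T_j(a)\|,\qquad h_j(a)^2=\sum_{i=1}^ja^{2i}.$$

**Theorem 2.** Suppose that $\tau_m(b)^2\ge1/\theta_o$, which holds for all large $m$. For these data, $s_c=\tau_m(b)^2$, $s_o=\tau_\ell(a)^2$, and
$$s_{\rm any}\ge\max\{\theta_cs_c,\sqrt{s_c}\}\cdot\max\{\theta_os_o,\sqrt{s_o}\}\ge\tfrac19\varphi(s_c,\theta_c)\varphi(s_o,\theta_o).\tag{23}$$
For fixed $a\ge b>1$, we have $s_{\rm any}/s^\star\to1$ as $\ell,m\to\infty$. For $b=1$, we have $\theta_c=0$ and $s_{\rm any}\ge\theta_o\sqrt{s_c}\,s_o$.

*Proof.* The model errors are $d=\mathcal H^{1/2}p$ with $|p|\le\sqrt\gamma\,q(z)$. Let $p_i$ be the component that enters $x_i^+$, and let $p_i^v$ be the component that enters the measurement of $x_i$.

**Upper bounds on $s_c$ and $s_o$.** Suppose that a stable nominal loop has $H_\infty$ gain $\mu$ from $p$ to $q$. For $\gamma\mu^2<1$, Lemma 2 gives a quadratic norm in which all consistent loops contract uniformly. A large ball of that norm is RPI, so the threshold is at most $\mu^2$.

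For Problem 1, use $u_0=0$ and $u_i=-ax_i$. The first $\ell$ states obey $x_i^+=p_i$ and contribute $x_i^2/\theta$ to $q^2$. The last $m$ states form a decoupled chain. On the unit circle, its transfer matrix equals $T_m(b)$ up to diagonal unitary factors. Thus $s_c\le\max\{1/\theta,\tau_m(b)^2\}=\tau_m(b)^2$.

For Problem 2, let $L$ cancel columns $\ell,\dots,n$ of $\hat A$. The first $\ell$ errors, weighted by $a$, have gain $\tau_\ell(a)$. The others obey
$$e_{\ell+1}^+=b(p_{\ell+1}-ap_\ell^v),\qquad e_{i+1}^+=b(p_{i+1}-p_i^v).$$
Their gain is $b\sqrt{1+a^2}\le h_\ell(a)\le\tau_\ell(a)$. Thus $s_o\le\tau_\ell(a)^2$.

**Lower bounds on $s_c$ and $s_o$.** If either problem is solvable at level $\gamma$, summing (10) or (15) from rest gives $\gamma\sum q^2\le\sum|p|^2$.

Apply $p_{\ell+j}(j-1)=f_j$ for $j=1,\dots,m$. Whatever $K_c$ is, $x_{\ell+j}(j)=(T_m(b)f)_j$. Similarly, apply $p_j(j-1)=f_j$ for $j=1,\dots,\ell$. The output error is zero before time $\ell$, so $ae_j(j)=(T_\ell(a)f)_j$ whatever $L$ is. Maximizing over $f$ proves both equalities.

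**Lower bound on $s_{\rm any}$.** Write $h_o=h_\ell(a)$ and $h_c=h_m(b)$. Suppose that $\sqrt\gamma\,h_oh_c>1$, and choose $\lambda>1$ with $\lambda^n\le\sqrt\gamma\,h_oh_c$. Fix any controller and any initial closed-loop state. For $\epsilon>0$ and signs $\sigma_k$, apply
$$p_i(k+i-1)=\sigma_k\epsilon\lambda^ka^{\ell-i+1}/h_o,\qquad 1\le i\le\ell,\quad k\ge0,$$
with all other entries zero. Then $|p(t)|\le\epsilon\lambda^t$, and for $1\le j\le m$,
$$x_{\ell+j}(k+\ell+j)=b^j(\sigma_k\epsilon\lambda^kh_o+c_k),\qquad c_k=\sum_{i=0}^{\ell}a^{\ell-i}u_i(k+i).$$

The sign $\sigma_k$ cannot affect the output before time $k+\ell$, so it cannot affect the input up to and including that time. Hence $c_k$ depends only on $\sigma_0,\dots,\sigma_{k-1}$. Choose the signs recursively so that $\sigma_kc_k\ge0$. For $t\ge n$, this gives
$$q(z(t))\ge|x(t)|\ge\epsilon\lambda^{t-n}h_oh_c\ge|p(t)|/\sqrt\gamma.$$
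Each transition at a time $t\ge n$ is thus produced by a model in $\mathcal C(\gamma)$ with the nominal $C$ and $D=0$. For small $\epsilon$, the earlier transitions are produced by the nominal model with admissible noise. An RPI set containing the initial state would contain this unbounded trajectory. Therefore $s_{\rm any}\ge h_o^2h_c^2$.

**Comparison of $h_j$ and $\tau_j$.** Let $a\ge1$. Summing the diagonals gives $\tau_j(a)\le\sum_{i=1}^ja^i\le h_j(a)^2$. Also, $T_j(a)$ is entrywise bounded by the full rank-one matrix $[a^{i-k+1}]$, whose norm is $a^{-j}h_j(a)^2$. Since $(1-a^{-2})h_j(a)^2\le a^{2j}$, we obtain $(1-a^{-2})\tau_j(a)^2\le h_j(a)^2$. This proves (23).

Finally, fix $a\ge b>1$ and let $\ell,m\to\infty$. Then $s^\star=(1+o(1))\theta_c\theta_os_cs_o$, and $s_{\rm any}\le s^\star$ by Theorem 1. Together with (23), this proves the limit. ∎

### B. Time-Invariant Plants and Adaptive Controllers

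A common RPI set also survives switching between consistent models, and Theorem 2 exploits this. One might hope to do better by learning the fixed plant online. The next result shows what that can cost. Its proof adapts the resisting-oracle idea that Chen and Hazan [16] used for black-box control.

Take $\ell=m=2$ and $a=b\ge2$ in (22). For an integer $J\ge0$, replace each scalar signal by a vector in $\mathbb R^{13J+10}$, and each data matrix by its Kronecker product with the identity. The computations of $s_c$, $s_o$, $\theta_c$ and $\theta_o$ are unchanged, so $s^\star$ does not depend on $J$. Since $a^2\le\tau_2(a)\le a^2+1$, we have $s^\star/a^8\to1$ as $a\to\infty$. Let $\mathcal W$ and $\mathcal V$ be the unit balls of $\|\cdot\|_{H^{-1}}$ and $\|\cdot\|_{H_v^{-1}}$.

**Theorem 3.** For these data and $x(0)=0$:

1. If $\gamma s^\star<1$, a linear controller keeps $|x(k)|$ below a constant independent of $J$, for all consistent plants and admissible noises.
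2. For every $\gamma>0$ and every initialized controller of the form in Problem 4, there are a fixed plant in $\mathcal C(\gamma)$ and one admissible noise pulse for which
$$|x(4J+4)|\ge a^4(\gamma a^8)^{J/2}.$$

In particular, for each $\epsilon>0$ and all large $a$, the unavoidable peak at $\gamma=(1+\epsilon)/s^\star$ is exponential in the dimension, although Problems 1 and 2 are solvable.

*Proof.* Part 1 follows from (18) with $\hat x(0)=0$, because $|x|\le q$ and $\nu=\sqrt2$.

For part 2, we construct orthonormal vectors $f_0,\dots,f_J$. For $j\ge0$, *loop $j$* has the pulse $w(0)=(f_0,0,0,0)$ and the modified first equation
$$x_1^+=u_0+\sqrt\gamma\sum_{i<j}f_{i+1}f_i^Tx_4.$$
The added term has norm at most $\sqrt\gamma\,q$, so this plant is consistent. *Loop $-1$* is the nominal loop without noise.

Choose $f_j$ orthogonal to $f_0,\dots,f_{j-1}$ and to the three input blocks of loop $j-1$ at times $0,\dots,4j+2$. These are at most $13j+9$ vectors, so the choice is possible. We show by induction that in loop $j$,
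$$f_j^Tx_4(k)=0\quad(k<4j+4),\qquad f_j^Tx_4(4j+4)=a^4(\sqrt\gamma\,a^4)^j.\tag{24}$$

Loop $j$ differs from loop $j-1$ by a term along $f_j$ in the equation for $x_1^+$. This term vanishes before time $4j$ and equals $(\sqrt\gamma\,a^4)^jf_j$ at that time. For $j=0$ it is the pulse, and for $j\ge1$ this is the induction hypothesis.

Since $x_1$ is not measured, the two loops have the same outputs through time $4j+1$ and the same inputs through time $4j+2$. Those inputs are orthogonal to $f_j$. The $f_j$-component therefore passes through $x_1,\dots,x_4$ at times $4j+1,\dots,4j+4$ without being altered by the controller, and gains the factor $a^4$. This proves (24). Loop $J$ gives the result. ∎

## V. Case Study

The gap already appears with three states and one short trajectory. Consider
$$x_1^+=u_0,\qquad x_2^+=ax_1+u_1,\qquad x_3^+=ax_2,\qquad y=(x_2,x_3).$$
Start at $(0,0,1)$ and apply the inputs $(0,0)$, $(1,0)$, $(0,-a)$, $(0,1)$, $(0,0)$ without noise. Then
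$$q^2=|x|^2+u_0^2+(ax_1+u_1)^2,\quad H=X_1X_1^T=\operatorname{diag}(1,1,a^2),\quad H_v=Y_0Y_0^T=I.$$

Use the state feedback $u=(0,-ax_1)$ and the observer gain that cancels the second column of $\hat A$. In the notation of Section IV, the two loops are
$$x^+=(p_1,\ p_2,\ a(x_2+p_3)),\qquad e^+=(p_1,\ ae_1+p_2,\ a(p_3-p_2^v)).$$
Their outputs are $|x|$ and $\|e\|_\Gamma$, where $\Gamma=\operatorname{diag}(1+a^2,1,1)$. Bounding each decoupled block by its Frobenius norm gives $s_c\le2a^2+1$ and $s_o\le2a^2+2$.

The two models with $x_1^+=u_0\pm\sqrt\gamma\,x_3$ are consistent. Under them,
$$x_3(k+3)=\pm\sqrt\gamma\,a^2x_3(k)+a^2u_0(k)+au_1(k+1).$$
The sign used at time $k$ first reaches the output at time $k+2$. It can thus be chosen so that $|x_3(k+3)|\ge\sqrt\gamma\,a^2|x_3(k)|$. One noise sample makes $x_3$ nonzero, so $s_{\rm any}\ge a^4$. Here the conclusion holds even if $u(k)$ may depend on $y(k)$. As $a\to\infty$, it matches Corollary 1 up to a factor of four.

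For $a=10$ the bounds are as follows.

| Task | Required SNR |
|---|---|
| State-feedback RPI ellipsoid | at most $201$ (23 dB) |
| Estimation-error RPI ellipsoid | at most $202$ (23 dB) |
| Any output feedback with any bounded RPI set | at least $10^4$ (40 dB) |
| Controller (3), (20) with an RPI ellipsoid | at most $41005$ (46 dB) |

At $\gamma=10^{-3}$, both separate designs succeed, yet no output-feedback controller has a bounded RPI set. If the two gains above are implemented with the least-squares model, then $\hat x_1$ and $u$ vanish after one step. The fixed consistent plant with the plus sign then has spectral radius $10^{1/6}\approx1.47$.

## VI. Conclusion

For full-rank data under a joint energy bound, separate state-feedback and observer certificates yield an implementable output-feedback RPI set once the SNR exceeds (1). The price is at most a product in general, a square-root product for non-growing records, and a constant factor when inputs and states are also uncorrelated. The first two prices cannot be avoided in the worst case by deterministic, strictly causal controllers.

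The converse results concern worst-case data, so a particular data set may need less than $s^\star$. The radius in (18) has not been optimized. The corresponding law for samplewise offline noise bounds remains open.
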